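# The Convergence Rate of Four-Level Empirical Quantizer Design for the Bivariate Gaussian Source

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the distortion redundancy of the empirically optimal four-level quantizer trained on $n$ independent samples of the standard bivariate Gaussian source. For the scalar Gaussian source the redundancy is known to be $O(1/n)$ in probability for every number of levels. We show that this fails for the vector source: the expected redundancy is asymptotic to $0.2238\ldots\times n^{-3/4}$, and we find its limit distribution. As a first step we prove that the optimal codebooks are exactly the rotations of the product of two optimal one-bit scalar quantizers. This step uses a table of 23 numerically evaluated one-dimensional integrals; the other arguments are analytic. The slow rate arises because deforming the optimal square into a rhombus increases the distortion only to third order. If the source is truncated to a disc of sufficiently large radius $B$, the rate for four levels is $1/n$, with a constant that grows like $e^{B^2/2}/B$.

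**Index Terms**

empirical design, Gaussian source, individual convergence rate, principal points, vector quantization

## I. Introduction

A vector quantizer is usually designed by minimizing its mean-squared error on training data. The price of not knowing the source is the distortion redundancy $D(Q_n^*)-D^*$, the amount by which the distortion of the resulting quantizer exceeds the optimum. Over all sources supported in a given ball, the minimax expected redundancy has order $1/\sqrt n$ [2]. For a fixed source the convergence can be much faster.

The faster rates go back to Pollard [11], who proved a central limit theorem for the code points when the optimal codebook is unique and the Hessian of the distortion is positive definite there. Chou [3] deduced that the redundancy is then $O(1/n)$ in probability. Antos, Györfi, and György [1] obtained $O(\log n/n)$ in expectation for bounded sources satisfying the Hessian condition. Levrard [8] removed the logarithm, and later gave nonasymptotic bounds under a margin condition [9].

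It was also observed in [1] that the Hessian condition holds for strictly log-concave scalar sources, including the Gaussian. The multidimensional truncated Gaussian source was singled out there as a case that is not covered, since its optimal codebooks can be rotated, and the authors suspected that their results extend to it. This suggests a question: *for a Gaussian vector source, is rotation the only obstacle to the $1/n$ rate?*

We show that it is not, already in dimension two at one bit per sample. To answer the question one must know the optimal quantizer. The simulations of Gray and Karnin [6] indicated that the product of two scalar quantizers cannot be improved in this case; see [4], [15] for related work on principal points. Gou and Long [5] recently settled the three-level problem. For four levels the square has, to our knowledge, only been the best known codebook (see, e.g., [17]).

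Theorem 1 shows that the square is optimal, and unique up to rotation. Its proof uses the numerical values in Table I, and the other two theorems build on it. Theorem 2 shows that the four-level redundancy has exact order $n^{-3/4}$. Theorem 3 confirms the suspicion of [1] for four levels in the plane and a large truncation radius, and determines how fast the constant diverges as the truncation is removed.

Singular Hessians have been met before. Serinko and Babu [14] found code points converging at rate $n^{-1/4}$ for the two-level quantizer of the Laplace distribution, and Radchenko [12] found mixed rates for a singular planar distribution. Those sources are not smooth. Here the density is analytic and strictly log-concave, and the exponent comes from the geometry of the partition, in which four cells meet at one point.

## II. Empirical vector quantizer design

Unless stated otherwise, $X$ is a standard Gaussian vector in $\mathbb R^2$, with density $\gamma$, mean $O$, and norm $R=\|X\|$. We write $\varphi$ and $\bar\Phi$ for the standard normal density and tail function, and put
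$$c=\sqrt{2/\pi}.$$

A four-level nearest neighbor quantizer is identified with its codebook $Y=(y_1,\dots,y_4)$. Its distortion is
$$D(Y)=\mathbf E\min_i\|X-y_i\|^2=2-G(Y),\qquad G(Y)=\mathbf E\max_i\big(2\langle X,y_i\rangle-\|y_i\|^2\big).$$
The minimum $D^*$ is attained [10]. An empirically optimal quantizer $Q_n^*$ is any measurable minimizer of the average squared error $D_n$ on $n\ge4$ independent copies of $X$.

Let $S_i$ be the cell of $y_i$ and $p_i$ its probability. Let $\rho_i=\|y_i-O\|$ and $d_{ij}=\|y_i-y_j\|$. Let $L_{ij}$ be the integral of $\gamma$ along the common edge $F_{ij}$ of $S_i$ and $S_j$. The points of an optimal codebook are distinct and are the centroids of their cells. By the divergence theorem, the centroid condition reads
$$p_i(y_i-O)=\sum_{j\ne i}L_{ij}\,\frac{y_i-y_j}{d_{ij}}. \tag{1}$$
It implies
$$\sum_ip_iy_i=O,\qquad G(Y)=\sum_ip_i\rho_i^2. \tag{2}$$

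At a codebook with distinct points, $D$ is twice differentiable ([11, Lemma C], with the sign corrected in [1]). The quadratic term of its Taylor expansion in the direction $v=(v_1,\dots,v_4)$ is
$$H(v)=\sum_ip_i\|v_i\|^2-\sum_{i<j}\frac1{d_{ij}}\int_{F_{ij}}\big(\langle x-y_i,v_i\rangle-\langle x-y_j,v_j\rangle\big)^2\gamma(x)\,dx, \tag{3}$$
where the integrals are with respect to length.

Let $Y^*$ be the square with code points $c(\epsilon_1,\epsilon_2)$, $\epsilon\in\{-1,1\}^2$. It satisfies $G(Y^*)=2c^2=4/\pi$.

## III. Rate of convergence

We first identify the optimal quantizers.

*Theorem 1:* For the standard bivariate Gaussian source and four levels, $D^*=2-4/\pi$. The optimal codebooks are exactly the rotations of $Y^*$.

The proof starts by bounding the contributions of the cells separately with a radial Lagrange multiplier, which is the method of Gou and Long [5] for three levels. Here this bound, evaluated in Table I, only confines the optimum to a neighborhood of the squares. We then use the centroid condition to show that an optimal codebook has two axes of symmetry, and finish with a calculation for rhombi.

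*Theorem 2:* For the standard bivariate Gaussian source and four levels,
$$n^{3/4}\big(D(Q_n^*)-D^*\big)\ \longrightarrow\ \frac{(4\pi-8)^{3/4}}{12}\,|Z|^{3/2}$$
in distribution, where $Z$ is standard normal. Moreover,
$$\lim_{n\to\infty}n^{3/4}\big(\mathbf ED(Q_n^*)-D^*\big)=\frac{(8\pi-16)^{3/4}\,\Gamma(5/4)}{12\sqrt\pi}=0.2238\ldots$$

*Remark 1:* The proof shows that the empirical codebook is asymptotically a rhombus whose distance from the set of optimal codebooks has exact order $n^{-1/4}$. Thus the conclusions of [11] and [3] fail for this source even after rotations are factored out.

*Remark 2:* For a rotationally invariant density, the second derivative at the square in the direction of the rhombi is proportional to $\pi/2-\mathbf ER\cdot\mathbf ER^{-1}$; see (21). For the Gaussian source both expectations equal $\sqrt{\pi/2}$.

Truncation destroys this equality, but only slightly.

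*Theorem 3:* Let the source be the standard bivariate Gaussian conditioned on $\|X\|\le B$, and consider four levels. There is a $B_0$ such that for $B\ge B_0$ the optimal codebooks are squares centered at the origin, and
$$\lim_{n\to\infty}n\big(\mathbf ED(Q_n^*)-D^*\big)=C_B<\infty .$$
As $B\to\infty$,
$$C_B\sim\frac{\pi-2}{8}\sqrt{\frac\pi2}\;\frac{e^{B^2/2}}{B}.$$

## IV. Proofs

The proof of Theorem 1 is divided into four lemmas.

*Lemma 1:* Every optimal codebook satisfies $G(Y)<1.275$ and $0.97\le\rho_i\le1.43$ for all $i$. Any two of its points subtend an angle of at least $74^\circ$ at $O$.

*Proof:* Put $\ell_i(x)=2\langle x,y_i\rangle-\rho_i^2$ and $\lambda(r)=1.6r-1.285$. With $X^{(1)}$ denoting the first coordinate of $X$, define
$$\psi(\rho,e)=\mathbf E\big(2\rho X^{(1)}-\rho^2+e-\lambda(R)\big)_+,\qquad\psi(\rho)=\psi(\rho,0).$$
For $i\neq j$ we have, pointwise,
$$\max_l\ell_l\le\lambda+\sum_l(\ell_l-\lambda)_+-\big(\min(\ell_i,\ell_j)-\lambda\big)_+.$$
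Therefore an optimal codebook satisfies
$$\frac4\pi\le G(Y)\le\mathbf E\lambda(R)+\sum_l\psi(\rho_l)-\mathbf E\big(\min(\ell_i,\ell_j)-\lambda\big)_+, \tag{4}$$
where $\mathbf E\lambda(R)=0.720302\ldots$

Take the grid of values of $\rho$ in Table I. At each grid point let $e$ be a quarter of the square of the larger adjacent gap. On a gap of length $\Delta$, the function $\rho^2$ lies at most $\Delta^2/4$ below its chord. By convexity of the positive part, $\psi(\rho)$ is therefore at most the linear interpolant of the grid values $\psi(\rho,e)$. These values are the one-dimensional integrals
$$\psi(\rho,e)=\int_0^\infty2\rho r\,\Lambda\!\left(\frac{\lambda(r)+\rho^2-e}{2\rho r}\right)re^{-r^2/2}\,dr. \tag{5}$$
Here $\Lambda(z)=(\sqrt{1-z^2}-z\arccos z)/\pi$ for $|z|\le1$, and $\Lambda(z)=(-z)_+$ otherwise. The case $\rho=0$ is understood as a limit.

**Table I.** Upper bounds on $\psi(\rho,e)$

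| $\rho$ | bound | $\rho$ | bound | $\rho$ | bound | $\rho$ | bound |
|---|---|---|---|---|---|---|---|
| 0 | 0.1335 | 1.00 | 0.13799 | 1.24 | 0.13824 | 1.48 | 0.1373 |
| 0.32 | 0.1330 | 1.04 | 0.13834 | 1.28 | 0.13823 | 1.56 | 0.1370 |
| 0.64 | 0.1330 | 1.08 | 0.13846 | 1.32 | 0.13818 | 1.72 | 0.1340 |
| 0.84 | 0.1370 | 1.12 | 0.13841 | 1.36 | 0.13805 | 2.00 | 0.1250 |
| 0.92 | 0.1370 | 1.16 | 0.13830 | 1.40 | 0.13781 | 2.30 | 0.1100 |
| 0.96 | 0.13737 | 1.20 | 0.13825 | 1.44 | 0.13745 | | |

The entries come from ordinary numerical evaluation of (5), not interval arithmetic, and are rounded up by at least $3\cdot10^{-5}$. To check them from above, note that the factor $2\rho r\Lambda(\cdot)$ is convex in $r$. Replacing it by its linear interpolant with mesh $0.01$ gives an upper bound that exceeds (5) by less than $2\cdot10^{-5}$.

For $\rho\ge2.3$ put $u=\rho-0.8\ge 1.5$. Since $R\ge X^{(1)}$,
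$$\psi(\rho)\le2u\,\mathbf E\big(X^{(1)}-u/2-0.585\big)_+.$$
The right side decreases in $u$, because $\bar\Phi(z)>z\,\mathbf E(X^{(1)}-z)_+$. At $u=1.5$ it is below $0.13$.

Hence $\psi\le0.13846$ everywhere, and $\psi<0.13755$ outside $[0.97,1.43]$. By (4), $G(Y)<1.275$, and every $\psi(\rho_i)$ exceeds $0.13755$. This proves the first two claims. It also shows that the last expectation in (4) is less than $0.00091$.

Suppose that $y_i$ and $y_j$ subtend at most $74^\circ$. Since $2\rho r\cos\omega-\rho^2$ is concave in $\rho$, at a point of norm $r$ whose direction is within $\omega$ of both code points we have
$$\min(\ell_i,\ell_j)-\lambda\ge m(r,\omega):=\min\{1.94\,r\cos\omega+0.3441,\ 2.86\,r\cos\omega-0.7599\}-1.6r.$$
This applies to the two directions at angle $\omega-37^\circ$ from their bisector.

The function $m$ is concave in $r$, and also in $\omega\in[37^\circ,41^\circ]$. Evaluation at the endpoints shows that $m(r,37^\circ)+m(r,41^\circ)$ is at least $0.21$ on $[1.4,2.5]$ and at least $0.31$ on $[1.5,2]$. These intervals contain $R$ with probabilities exceeding $0.33$ and $0.189$. By the trapezoidal bound in $\omega$, the last expectation in (4) is at least
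$$\tfrac1{90}(0.21\cdot0.33+0.1\cdot0.189)=0.00098,$$
a contradiction. □

We next fix an optimal codebook and record some geometric consequences of Lemma 1. Number the code points in angular order. Neighbors subtend an angle in $[74^\circ,138^\circ]$, and opposite points subtend at least $148^\circ$.

Suppose $y_i,y_j$ subtend $\Theta$, and put $\delta=(\rho_i-\rho_j)/(\rho_i+\rho_j)$, so that $|\delta|\le0.1917$. The angle of the triangle $Oy_iy_j$ at $y_i$ is $90^\circ-\alpha_{ij}$, and
$$\alpha_{ij}=\frac\Theta2+\arctan\Big(\delta\cot\frac\Theta2\Big),\qquad\frac{|\rho_i^2-\rho_j^2|}{d_{ij}^2}=\frac{|\delta|}{\sin^2(\Theta/2)+\delta^2\cos^2(\Theta/2)}. \tag{6}$$
The last ratio is at most $0.498$ for neighbors and at most $0.207$ for opposite points. Also $|\rho_i^2-\rho_j^2|\le1.104$. So the distance $|\rho_i^2-\rho_j^2|/(2d_{ij})$ from $O$ to the perpendicular bisector is at most $0.371$ and $0.24$, respectively.

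For neighbors $\alpha_{ij}>22^\circ$, so the code points form a strictly convex quadrilateral. We may assume that $y_1y_3$ is a diagonal of its Delaunay triangulation and that $\rho_1\le\rho_3$. Then $S_2$ and $S_4$ are wedges, and $S_1\cap S_3$ is the segment, possibly a point, joining their apexes $P$ and $P'$. Choose orthonormal coordinates $(s,t)$ in which
$$O=(h,0),\quad y_1=(a,k),\quad y_3=(-a,k),\quad y_2=(\xi,k+\eta),\quad y_4=(\xi',k-\eta'),$$
$$P=(0,q),\qquad P'=(0,-q'),$$
with $a,\eta,\eta'>0$, $h\ge0$, and $q+q'\ge0$. Since $y_1,y_3$ subtend at least $148^\circ$,
$$a\ge0.932,\qquad|k|\le a\cot74^\circ,\qquad h\le0.207a,\qquad h\le0.24. \tag{7}$$

Let $\theta_1,\theta_3$ be the angles of the triangle $y_1y_2y_3$ at $y_1,y_3$. By (6), each is less than $68^\circ+20^\circ$, so both are acute. The edges $F_{12}$ and $F_{23}$ leave $P$ at angles $\theta_1$ to the right and $\theta_3$ to the left of the upward vertical. Put
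$$\theta=\frac{\theta_1+\theta_3}2,\qquad\vartheta=\frac{\theta_1-\theta_3}2.$$
The point $P$ is the circumcenter of this triangle. If $r$ is the circumradius, then
$$y_2-P=r(\sin2\vartheta,\cos2\vartheta),\qquad a=r\sin2\theta,\qquad q=k-a\cot2\theta. \tag{8}$$

Furthermore, $\theta=(\alpha_{21}+\alpha_{23})/2$. For $\delta=0.1917$ the first expression in (6) is convex in $\Theta$. It is below $51.3^\circ$ at $74^\circ$ and below $73.3^\circ$ at $138^\circ$. The two relevant values of $\Theta$ average at most $106^\circ$, so
$$\theta\le62.3^\circ,\qquad2\sin^2\theta\le1.57. \tag{9}$$

Primes denote the corresponding quantities for $S_4$. Every statement about $S_2$ has a counterpart for $S_4$, obtained by reversing the $t$-axis.

*Lemma 2:* We have $\vartheta\ge0$ and $0\le\xi\le1.6h$. If $h>0$, then
$$(a+h)L_{12}\cos\theta_1>(a-h)L_{23}\cos\theta_3. \tag{10}$$

*Proof:* The axis of $S_2$ has direction $\mathbf e=(\sin\vartheta,\cos\vartheta)$. With $\mathbf e^\perp=(\cos\vartheta,-\sin\vartheta)$ and $b=r\cos\vartheta$, write
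$$y_2-P=b\,\mathbf e+b\tan\vartheta\,\mathbf e^\perp,\qquad O-P=-ub\,\mathbf e+z\,\mathbf e^\perp.$$
The distances from $y_2$ to the two edge lines sum to $2b\sin\theta$. The signed distances from $O$ to them sum to $2ub\sin\theta$. By (6), each distance from $O$ is at most $0.498$ times the corresponding distance from $y_2$. Hence $|u|\le1/2$.

Let $I=\bar\Phi/\varphi$ be Mills' ratio. Then
$$L_{12}=\gamma(P)\,I(ub\cos\theta-z\sin\theta),\qquad L_{23}=\gamma(P)\,I(ub\cos\theta+z\sin\theta).$$
Put
$$\tau=\frac{L_{12}-L_{23}}{L_{12}+L_{23}},\qquad T=\tan\theta\tan\vartheta.$$
Both lie in $(-1,1)$, and both have the sign of $z$. For $\tau$ this holds because $I$ is decreasing. For $T$ it holds because the wedge is symmetric about its axis, so its centroid lies on the same side of the axis as $O$.

The two components of (1) for $S_2$ are
$$p_2b(1+u)=(L_{12}+L_{23})\sin\theta,\qquad p_2(z-b\tan\vartheta)=(L_{12}-L_{23})\cos\theta.$$
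Thus $z\tan\theta=b\,(T+(1+u)\tau)$. Using $h=z\cos\vartheta-ub\sin\vartheta$ and (8), we obtain
$$\frac ha=\frac{\cos^2\vartheta}{2\sin^2\theta}\,A,\qquad\frac\xi a=\frac{\cos^2\vartheta}{2\sin^2\theta}\,2T,\qquad A:=(1-u)T+(1+u)\tau. \tag{11}$$
So $h$ also has the sign of $z$. This gives $\vartheta,\xi\ge0$ and settles the case $h=0$.

Let $h>0$. Since $\cos\theta_1/\cos\theta_3=(1-T)/(1+T)$, inequality (10) is equivalent to
$$(h/a)(1-\tau T)>T-\tau. \tag{12}$$
If $T\le\tau$, then (12) is clear and $\xi\le h$. Assume therefore that $T>\tau$, so that $A\ge(T+3\tau)/2$.

By (11), $\xi\le4h$. Hence $\sin2\vartheta\le4h/a\le0.828$ and $\cos^2\vartheta\ge0.78$. Now (7), (9), and (11) give $A\le0.417$. It follows that $\tau\le0.21$ and $\tau T\le A^2/3\le0.058$.

The function $-I'(x)/I(x)=\varphi(x)/\bar\Phi(x)-x$ is convex [13], so it lies above its tangent $c-(1-c^2)x$. Put
$$\beta=b\cos\theta=\frac{a\cos\vartheta}{2\sin\theta}\ge0.46.$$
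Integrating the tangent bound gives
$$\operatorname{artanh}\tau=\frac12\log\frac{L_{12}}{L_{23}}\ge\beta\big(c-(1-c^2)u\beta\big)\big(T+(1+u)\tau\big).$$
If $u\ge0$, then $\beta\le\rho_2\le1.43$. Thus $\beta(c-(1-c^2)u\beta)\ge0.32$ for either sign of $u$. Since $\tau\ge0.98\operatorname{artanh}\tau$, we get $\tau\ge0.3\,(T+(1+u)\tau)$, that is,
$$T/\tau\le(7-3u)/3.$$
Consequently,
$$\frac\xi h\le\frac{2(7-3u)}{10-7u+3u^2}<1.6,\qquad\frac A{T-\tau}\ge1+\frac6{4-3u}-u\ge2.5+\frac u8>2.43.$$
The left side of (12) is thus at least $(0.78\cdot0.942\cdot2.43/1.57)(T-\tau)$, which exceeds $T-\tau$. □

*Lemma 3:* We have $h=\xi=\xi'=0$.

*Proof:* By Lemma 2 it suffices to exclude $h>0$. The horizontal components of (1) are
$$p_1(a-h)=L_{13}+L_{12}\cos\theta_1+L_{14}\cos\theta_1',$$
$$p_3(a+h)=L_{13}+L_{23}\cos\theta_3+L_{34}\cos\theta_3'.$$
If $h>0$, then (10) and its counterpart give
$$p_1>p_3. \tag{13}$$

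We need two more bounds. By Lemma 2, $\sin2\vartheta\le0.332$, so $\vartheta\le9.7^\circ$, and likewise for $\vartheta'$. Hence
$$\eta+\eta'=r\cos2\vartheta+r'\cos2\vartheta'+q+q'\ge1.886a.$$
The inequality $\|P-y_2\|\le\|P-y_4\|$ yields
$$-q(\eta+\eta')\le\tfrac12(\rho_4^2-\rho_2^2)+h(\xi'-\xi)\le0.552+1.6h^2.$$
Thus $q\ge-0.37$, and similarly $q'\ge-0.37$.

The segment $PP'$ therefore contains a point $P_0=(0,t_0)$ with $|t_0|\le0.37$. All code points are at distance at least $a$ from $P_0$. By (2),
$$a^2\le\sum_ip_i\|y_i-P_0\|^2=G(Y)+h^2+t_0^2<1.47<1/c^2. \tag{14}$$

For $s>0$ let $f(s)=\varphi(s-h)-\varphi(s+h)$. The mean of this positive function is
$$m=\frac{\int_0^\infty sf}{\int_0^\infty f}=\frac h{1-2\bar\Phi(h)}\ge\frac1c>a.$$
Put $g_j(s)=\bar\Phi(q+s\cot\theta_j)$ for $j=1,3$. The difference between the horizontal marginal densities of $S_2$ at $s$ and at $-s$ is
$$f_2(s)=f(s)g_1(s)+\varphi(s+h)\big(g_1(s)-g_3(s)\big).$$
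We claim that
$$\int_0^\infty(s-m)f_2(s)\,ds\le0. \tag{15}$$
The first summand of $f_2$ contributes at most zero, because $g_1$ is decreasing. In the second, $g_1\ge g_3$, and $\varphi(s+h)/\varphi(s)$ is decreasing. So it is enough to show that $\varphi\cdot(g_1-g_3)$ has mean at most $1/c$.

This function is the horizontal marginal, under the standard Gaussian centered at $(0,0)$, of the sector
$$\{P+v(\sin\omega,\cos\omega):v>0,\ \theta_3\le\omega\le\theta_1\}.$$
Given $\omega$, the mean of $s$ is $M(-q\cos\omega)\sin\omega$, where $M(x)$ is the mean of the density proportional to $ve^{xv-v^2/2}$ on $v>0$. The function $M$ is increasing and $M(0)=1/c$. This settles the case $q\ge0$.

If $q<0$, then (7) and (8) give $2\theta<106^\circ$, so $\omega\le62.7^\circ$. For $x\ge0$,
$$M'(x)=2+xM(x)-M(x)^2\le2-\pi/2+x/c.$$
Hence $M(x)\le1/c+0.67x$ on $[0,0.37]$. The mean of $s$ is then at most $(\sin62.7^\circ)/c+0.124<1/c$. This proves (15).

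Define $f_4$ in the same way for $S_4$. Then $f-f_2-f_4$ is the marginal of $S_1$ minus the reflected marginal of $S_3$. Both marginals have mean $a$, by the centroid condition. So (15) and its counterpart give
$$(a-m)(p_1-p_3)=\int_0^\infty(s-m)(f-f_2-f_4)\,ds\ge0.$$
Since $a<m$, this contradicts (13). □

*Lemma 4:* We have $k=0$ and $\eta=\eta'\ge a$.

*Proof:* By Lemma 3, both wedges are symmetric about the $t$-axis, with half-angles $\theta$ and $\theta'$. Also $\eta=a\tan\theta$ and $\eta'=a\tan\theta'$. We may assume $q\ge q'$. From
$$q=k-a\cot2\theta,\qquad q'=-k-a\cot2\theta',\qquad q+q'\ge0$$
we get $\theta+\theta'\ge90^\circ$.

By the centroid condition, $r$ is the mean of the density proportional to $\varphi(q+v)(1-2\bar\Phi(v\tan\theta))$ on $v>0$. This mean is strictly decreasing in both $q$ and $\theta$, by monotonicity of the likelihood ratios. (For $\theta$, use that $x\varphi(x)/(1-2\bar\Phi(x))$ is decreasing.) If $\theta>\theta'$, then $r<r'$ and $\sin2\theta\le\sin2\theta'$. This contradicts $r\sin2\theta=a=r'\sin2\theta'$.

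Thus $\theta\le\theta'$. With $\sigma=\cot\theta$ and $\sigma'=\cot\theta'$, we have $\sigma\ge\sigma'$ and $\sigma\sigma'\le1$. Therefore
$$2k=q-q'+\frac a2(\sigma-\sigma')\Big(1+\frac1{\sigma\sigma'}\Big)\ge q-q'+a(\sigma-\sigma')\ge0. \tag{16}$$

We next bound $p_1$ from below. Put $w=L_{12}/d_{12}$ and $w'=L_{14}/d_{14}$. By (1) and (2),
$$p_1\ge w+w',\quad p_2(\eta+k)=2w\eta,\quad p_4(\eta'-k)=2w'\eta',\quad k=p_4\eta'-p_2\eta.$$
Since $\eta'\ge\max(\eta,a)$,
$$1=2p_1+p_2+p_4\le4p_1+k\Big(\frac{p_4}{\eta'}-\frac{p_2}\eta\Big)\le4p_1+\frac{k^2}{a^2}.$$
By (7), $p_1>0.2294$.

The vertical centroid condition for $S_1$ is $p_1k=F(q',\sigma')-F(q,\sigma)$, where
$$F(v,\cot\theta)=\int_0^\infty\varphi(s)\varphi(v+s\cot\theta)\,ds=\sin\theta\,\varphi(v\sin\theta)\bar\Phi(v\cos\theta).$$
The integral form gives $-\partial_\sigma F\le\varphi(0)\varphi(1)<0.1144a$. The closed form gives
$$-\partial_vF(v,\sigma)=\frac{e^{-v^2/2}}{2\pi}\big(\sin\theta\cos\theta+v\sin^3\theta\,I(v\cos\theta)\big).$$
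For $v\le0$ this is at most $1/(4\pi)$.

For $0<v\le q$ put $g=v\sin\theta$. Since $q\sin\theta$ is the distance from $O$ to the line of $F_{12}$, we have $g\le0.371$. Using $I\le1/c$ on $[0,\infty)$ and (9),
$$-\partial_vF(v,\sigma)\le\frac{e^{-0.636g^2}}{4\pi}\Big(\frac gc+\sqrt{1+\frac{g^2}{c^2}}\Big)<0.1144,$$
because the middle expression increases on $[0,0.371]$.

By (16) we conclude that $p_1k\le0.2288k$. Hence $k=0$, and (16) then gives $\sigma=\sigma'$. □

*Proof of Theorem 1:* By Lemmas 3 and 4, an optimal codebook is a rhombus $\{(\pm a,0),(0,\pm\eta)\}$ with $\eta\ge a$. For any such rhombus put
$$d=\sqrt{a^2+\eta^2},\qquad g=\frac{\eta^2-a^2}{2d},\qquad\sigma=\frac a\eta,$$
and define
$$J(v)=\mathbf E\max\big\{2a|X^{(1)}|-va^2,\ 2\eta|X^{(2)}|-v\eta^2\big\}.$$
Direct calculation gives
$$J(0)=2cd,\qquad J'(0)=-\frac{d^2}2-\frac{2dg}\pi\arcsin\frac{2g}d,\qquad J''(v)=8dg^2\varphi(vg)\bar\Phi(vg\sigma)\quad(v\ge0).$$
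Since $G=J(1)$,
$$G=2cd-\frac{d^2}2-\frac{2dg}\pi\arcsin\frac{2g}d+8dg^2\int_0^1(1-v)\varphi(vg)\bar\Phi(vg\sigma)\,dv. \tag{17}$$

For the optimal rhombus, $g\le0.371$ and $0.67\le\sigma\le1$. We use $\arcsin x\ge x$, $\varphi\le c/2$, and $\bar\Phi(x)\le\frac12-\frac38x$ on $[0,0.4]$. Writing $d=2c+x$, we obtain
$$G\le2c^2-\frac{x^2}2+cxg^2\Big(1-\frac{g\sigma}4\Big)-\frac{c^2}2\sigma g^3\le2c^2-\frac{c^2}2g^3(\sigma-g).$$
As $G\ge2c^2$, it follows that $g=0$, and then that $x=0$. □

The other two theorems rest on the behavior of $D$ near $Y^*$. Index the code points by $\epsilon\in\{-1,1\}^2$. An infinitesimal rotation moves the point $c\epsilon$ in the direction $(-\epsilon_2,\epsilon_1)$. Let $V\subset\mathbb R^8$ be the orthogonal complement of this motion, and define $v^0\in V$ by
$$v^0_\epsilon=(\epsilon_2,\epsilon_1).$$
From now on we write $v\in V$ as $v=sv^0+w$, with $s\in\mathbb R$ and $w\perp v^0$.

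*Lemma 5:* The form $H$ at $Y^*$ is positive definite in $w$. With $\kappa=16c^3/3$,
$$D(Y^*+v)-D^*=\kappa|s|^3+H(w)+O\big(s^4+s^2\|w\|+|s|\|w\|^2+\|w\|^3\big). \tag{18}$$
In particular, for some $c_0>0$ and all small $v\in V$,
$$D(Y^*+v)-D^*\ge c_0\big(|s|^3+\|w\|^2\big). \tag{19}$$

*Proof:* Any perturbation can be written as
$$v_\epsilon=(a_0+a_1\epsilon_1+a_2\epsilon_2+a_3\epsilon_1\epsilon_2,\ \ b_0+b_1\epsilon_2+b_2\epsilon_1+b_3\epsilon_1\epsilon_2).$$
The four edges of $Y^*$ are the half-axes. Each has $L_{ij}/d_{ij}=1/8$, and along each the distance from the origin has mean $c$ and variance $1-c^2$. On the vertical half-axis with sign $\epsilon_2$, the expression squared in (3) is
$$-2c(a_0+a_2\epsilon_2)+2(x^{(2)}-c\epsilon_2)(b_2+b_3\epsilon_2).$$
The vertical edges therefore contribute $c^2(a_0^2+a_2^2)+(1-c^2)(b_2^2+b_3^2)$ to the second sum in (3). The horizontal edges contribute the same with $a$ and $b$ interchanged. Hence
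$$H(v)=(1-c^2)(a_0^2+b_0^2)+(a_1^2+b_1^2)+c^2(a_3^2+b_3^2).$$
The kernel of $H$ is thus spanned by the rotation and $v^0$.

Near $Y^*$, the endpoints of the edges are circumcenters of triples of code points, and the relevant triples change only when these circumcenters coincide. The coefficients in (3) are therefore Lipschitz functions of the codebook. It follows that $\nabla D(Y^*+sv^0)=O(s^2)$, and that
$$D(Y^*+v)-D(Y^*+sv^0)=H(w)+O\big(s^2\|w\|+|s|\|w\|^2+\|w\|^3\big).$$

The codebook $Y^*+sv^0$ is a rhombus with half-diagonals $\sqrt2(c\pm s)$. It has $d=2c+O(s^2)$ and $g=2|s|+O(|s|^3)$. Expanding (17) gives $G=2c^2-\frac23c^3g^3+O(s^4)$, which proves (18). Inequality (19) follows by applying the arithmetic-geometric mean inequality to $s^2\|w\|$. □

*Proof of Theorem 2:* We adapt the empirical process argument of [11] to the different scales of $s$ and $w$, in the manner of [12]. Let $\mu$ be the source distribution, $\mu_n$ the empirical distribution, and $\nu_n=\sqrt n(\mu_n-\mu)$.

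Every function class below is a semialgebraic family, hence a VC-subgraph class, and has an envelope $C(1+\|x\|)$. Such a class is Donsker, and every moment of $\sup_f|\nu_nf|$ is bounded in $n$ [16, Theorems 2.5.2, 2.6.7, and 2.14.1].

Let $U_\omega$ be the rotation by $\omega$. Fix a small $\delta>0$ such that (19) holds for $\|v\|<\delta$. The codebooks $U_\omega(Y^*+v)$ with $v\in V$ and $\|v\|<\delta$, in any order, form a neighborhood $\mathcal N$ of the optimal set.

We first show that $Q_n^*\in\mathcal N$ with high probability. Allow code points at infinity, so that the complement of $\mathcal N$ is compact. On this complement $D>D^*$, by Theorem 1. As $K\to\infty$, the continuous functions
$$\mathbf E\min\{K,\min_i\|X-y_i\|^2\}$$
increase to $D$. By compactness, one of them exceeds $D^*$ by a fixed amount throughout the complement. Apply the fourth moment bound to this truncated loss, and to $D_n(Y^*)$. It gives $\mathbf P\{Q_n^*\notin\mathcal N\}=O(n^{-2})$.

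The empirical code points lie in the convex hull of the data, so $D(Q_n^*)\le2+\max_i\|X_i\|^2$. By the Cauchy–Schwarz inequality, the event $Q_n^*\notin\mathcal N$ contributes only $O(\log n/n)$ to the expected redundancy.

On the complementary event, write the codebook of $Q_n^*$ as $U_{\omega_n}(Y^*+v_n)$, with $v_n=s_nv^0+w_n$. Let $l_{\omega,v}(x)$ be the squared error of $U_\omega(Y^*+v)$ at $x$, and put
$$\Xi_n=\sup_{\omega,\ 0<\|v\|<\delta}\frac{|\nu_n(l_{\omega,v}-l_{\omega,0})|}{\|v\|}.$$
Comparing $Q_n^*$ with $U_{\omega_n}Y^*$ gives
$$D(Q_n^*)-D^*\le n^{-1/2}\,\Xi_n\|v_n\|. \tag{20}$$
Together with (19), this yields $n^{3/4}(D(Q_n^*)-D^*)\le C\,\Xi_n^{3/2}$. The normalized redundancy is therefore uniformly integrable. Moreover, $s_n=O_P(n^{-1/4})$ and $w_n=O_P(n^{-3/8})$.

Let $\dot l_\omega$ be the gradient of $l_{\omega,v}$ at $v=0$, which exists off two lines. The remainders
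$$\big(l_{\omega,v}-l_{\omega,0}-\langle v,\dot l_\omega\rangle\big)/\|v\|$$
tend to zero in $L_2(\mu)$ as $v\to0$, uniformly in $\omega$. By asymptotic equicontinuity, their images under $\nu_n$ are uniformly $o_P(1)$ on shrinking neighborhoods of $v=0$.

Put $W_n(\omega)=\nu_n\langle v^0,\dot l_\omega\rangle$, and let $v=n^{-1/4}\tilde sv^0+n^{-3/8}\tilde w$. By (18), uniformly in $\omega$ and in bounded $(\tilde s,\tilde w)$,
$$n^{3/4}\big(D_n(U_\omega(Y^*+v))-D_n(U_\omega Y^*)\big)=\kappa|\tilde s|^3+\tilde sW_n(\omega)+H(\tilde w)+o_P(1).$$
At $\omega=\omega_n$ the left side is minimized by $v_n$. The main term on the right has a unique minimizer, at which $\tilde w=0$ and $\tilde s^2=|W_n(\omega_n)|/(3\kappa)$. Using (18) once more, we find
$$n^{3/4}\big(D(Q_n^*)-D^*\big)=\kappa^{-1/2}\big(|W_n(\omega_n)|/3\big)^{3/2}+o_P(1).$$

It remains to find the limit of $|W_n(\omega_n)|$, where the angle depends on the data. Put $Z_n(\omega)=\nu_nl_{\omega,0}$. The pair $(Z_n,W_n)$ converges weakly to a pair $(Z_\infty,W)$ of jointly Gaussian processes with continuous paths. Both $Z_\infty$ and $|W|$ have period $\pi/2$.

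Empirical optimality gives $Z_n(\omega_n)\le\inf_\omega Z_n(\omega)+O_P(n^{-1/4})$. A continuous Gaussian process on a compact metric space whose increments all have positive variance has an almost surely unique minimizer [7, Lemma 2.6]. Thus $Z_\infty$ has a unique minimizer $\omega^*$ modulo $\pi/2$, and $|W_n(\omega_n)|\to|W(\omega^*)|$ in distribution.

With $\epsilon_j$ the sign of $x^{(j)}$, we have
$$\langle v^0,\dot l_0(x)\rangle=-2\epsilon_1\epsilon_2\big(|x^{(1)}|+|x^{(2)}|-2c\big).$$
This function and all its rotations change sign under a quarter turn, whereas every $l_{\omega,0}$ is invariant. So the processes $W$ and $Z_\infty$ are uncorrelated, and hence independent. It follows that $W(\omega^*)$ is centered normal with variance $8(1-c^2)$.

Finally,
$$\kappa^{-1/2}\,3^{-3/2}\,\big(8(1-c^2)\big)^{3/4}=\frac{(4\pi-8)^{3/4}}{12},\qquad\mathbf E|Z|^{3/2}=\frac{2^{3/4}\Gamma(5/4)}{\sqrt\pi}.$$
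Both assertions follow. □

*Proof of Theorem 3:* A subscript $B$ refers to the truncated source. Its distortion is
$$D_B=\frac{D-T_B}{1-e^{-B^2/2}},$$
where $T_B$ is the part of the integral $D$ coming from $\{\|x\|>B\}$. For codebooks in a fixed small neighborhood of $Y^*$, the partition of this region is bounded by four rays that depend smoothly on the codebook. Hence $T_B$ is smooth there, and its derivatives of order at most four tend to zero uniformly as $B\to\infty$.

The square $Y_B$ with half-side $c_B=(2/\pi)\mathbf E_BR$ is a critical point of $D_B$, and $c_B\to c$. Let $H_B$ be the corresponding form (3). The vector $v^0$ spans the only subspace on which the symmetry group of the square acts by its character. Therefore
$$H_B(sv^0+w)=\lambda_Bs^2+H_B(w),\qquad\lambda_B:=H_B(v^0).$$

Let $f_B(r)$ be the source density at radius $r$. By (3),
$$\lambda_B=2-\frac2{c_B}\int_0^B(2r-4c_B)^2f_B(r)\,dr=\frac{16}\pi\Big(1-\frac2\pi\,\mathbf E_BR\cdot\mathbf E_BR^{-1}\Big). \tag{21}$$
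Up to errors $O(e^{-B^2/2})$, we have $\mathbf E_BR=1/c-Be^{-B^2/2}$ and $\mathbf E_BR^{-1}=1/c$. Thus
$$\lambda_B\sim\frac{16c}{\pi}Be^{-B^2/2},$$
which is positive.

By (17), $D(Y_B+sv^0)$ is a smooth function of $(c_B,|s|)$. The proof of Lemma 5 now gives
$$D_B(Y_B+v)-D_B(Y_B)=\lambda_Bs^2+\kappa_B|s|^3+H_B(w)+\text{remainder}.$$
Here $\kappa_B\to\kappa$, $H_B\to H$, and the remainder satisfies the bound in (18) uniformly in large $B$. The difference is therefore at least $\lambda_Bs^2+c_1(|s|^3+\|w\|^2)$, with $c_1>0$, on a neighborhood that does not depend on $B$.

The expected truncated loss used in the proof of Theorem 2 converges uniformly as $B\to\infty$. So for large $B$, no codebook outside $\mathcal N$ is optimal. The optimal codebooks are thus the rotations of $Y_B$.

Fix such a $B$ and repeat the proof of Theorem 2. The loss is now bounded, so the event $Q_n^*\notin\mathcal N$ contributes $O(n^{-2})$. Quadratic growth and (20) bound $n$ times the redundancy by a multiple of $\Xi_n^2$, which gives uniform integrability. Scaling all of $v$ by $n^{-1/2}$, we obtain
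$$n\big(D_B(Q_n^*)-D_B^*\big)\longrightarrow\frac{W_B(\omega^*)^2}{4\lambda_B}+\zeta_B$$
in distribution, where $\zeta_B\ge0$ is the contribution of $w$.

The forms $H_B$ are uniformly positive definite in $w$, and the envelope moments are uniformly bounded. Hence $\mathbf E\zeta_B=O(1)$ as $B\to\infty$. The quarter-turn argument again shows that $W_B$ is independent of $\omega^*$, and its variance tends to $8(1-c^2)$. Therefore
$$C_B\sim\frac{2(1-c^2)}{\lambda_B}\sim\frac{\pi-2}{8c}\,\frac{e^{B^2/2}}B.\qquad\square$$
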